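# A Sharp Threshold for Eliciting Costly Gaussian Estimates with Bounded Payments and Almost No Ground Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centre that never observes the outcome must score its suppliers against one another, and they may then settle on doing no work. We determine when bounded payments and an arbitrarily noisy trusted measurement suffice to prevent this. The prior is Gaussian and known. Suppliers choose their precisions simultaneously, at convex costs with no fixed component, and know one another's costs. We identify a critical payment range, given by the largest eigenvalue of an explicit matrix. At or below it, the precision obtained in every equilibrium of every mechanism vanishes with that of the trusted measurement. Above it, a mechanism that uses no information about costs has a unique rationalisable outcome, in which reports are truthful and total precision stays bounded away from zero. If the centre knows the costs, the precisions of any pure equilibrium of any mechanism can be made the unique rationalisable outcome with at most 3/2 times the payment range. Finally, for private, ordered costs and private maximum precisions within known bounds, we remove the observed outcome from the mechanism of Papakonstantinou et al. without changing its expected payments, provided that at least two suppliers are hired.

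## 1 INTRODUCTION

A buyer of forecasts, ratings or sensor readings often never learns the quantity it paid to have estimated. It then faces three difficulties. It must induce suppliers to pay for precision and report honestly. It must do so with payments of bounded size. Finally, it must make the intended behaviour more than one equilibrium among many, since a supplier who is judged against idle peers has no reason to work.

Papakonstantinou et al. [1] showed how to buy and fuse Gaussian estimates when the outcome is eventually observed. They conjectured that scoring agents against their peers instead, in the manner of peer prediction [2], would replace dominant strategies by a Nash equilibrium and raise payments. Such equilibria were constructed in [3]. More recently, Chen et al. [4] obtained a welfare-optimal equilibrium for Gaussian mean estimation with known costs, and proved that dominant strategies are unattainable there. The underlying obstacle is general: without outside information or an interest in the result, uninformative equilibria cannot be excluded [5, 6].

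The natural remedy is a little trusted information. However, Gao et al. [7] showed that a large class of peer prediction mechanisms needs at least as much of it as a mechanism that ignores peers. Hierarchies do better [8], and Ichihashi et al. [9] find that robust implementation in their model imposes an ordering on who monitors whom. Yet the top of a fixed hierarchy must be motivated by the trusted information alone. This fails when payments are bounded and that information is weak.

We show that when precision is divisible, as in [1], mutual monitoring can amplify *any* positive amount of trusted information. Call the centre's own measurement the *seed*, let $\varepsilon$ be its precision, and call the range of an agent's payment the *stake*. In the Gaussian setting of section 2, our contributions are as follows:

- We find the exact critical stake $L^*$ (theorem 3). At or below it, no mechanism has any equilibrium whose precision survives as $\varepsilon\to0$. Above it, one public, deterministic mechanism secures non-vanishing precision as its only rationalisable outcome, without knowing the costs. Thus the threshold for having a good equilibrium equals the threshold for having nothing else.
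- We show that, with known costs, uniqueness requires at most a factor of $3/2$ in the stake at every level of precision (theorem 4).
- We quantify the value of seeing the outcome. For many small suppliers with linear costs who measure the same parameter, it is worth one unit of prior precision above the threshold (theorem 5).
- We reproduce the allocation and expected payments of [1] with a stake independent of $\varepsilon$, when costs and maximum precisions are private but within known bounds and at least two agents are hired (theorem 6).

Section 2 gives the model, and section 3 bounds the incentives that any payment can provide. Section 4 presents the mechanism and section 5 proves its properties. Section 6 makes the comparison with an observed outcome, and section 7 concludes.

## 2 ELICITING INFORMATION WITHOUT THE OUTCOME

The centre wishes to estimate $x_0$, and each of $N\ge2$ risk neutral agents can measure a related quantity $x_i$. The vector $(x_0,\dots,x_N)$ is Gaussian with zero means, unit variances and commonly known correlations $\sigma_{ij}$, where every $\sigma_{0i}\ne0$. Precision is thus measured in units of the prior's precision. The *common-parameter case*, $x_i=x_0$ for all $i$, is the setting of [1] with a proper prior.

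Agent $i$ privately chooses $\theta_i\in[0,\theta_i^c]$, where $0<\theta_i^c<\infty$, and observes
$$y_i=\sqrt{\theta_i}\,x_i+z_i .$$
The $z_i$ are standard normal, and independent of each other and of the parameters. The cost $c_i(\theta_i)$ is convex and continuously differentiable, with $c_i(0)=0$ and $\gamma_i=c_i'(0)>0$. The centre observes only the seed $y_0=\sqrt\varepsilon\,x_0+z_0$, with $0\le\varepsilon\le1$. We write $\theta_0=\varepsilon$, $\theta=(\theta_1,\dots,\theta_N)$ and $\Theta=\sum_{i\ge1}\theta_i$.

A *mechanism* collects simultaneous reports from arbitrary message spaces. Its payments may depend on these, on the seed and on its own randomisation. It has *stake* $L$ if each agent's payment lies in an interval of length $L$. No agent learns anything about the other signals before reporting.

A *strategy* is a precision together with a map from signals to reports. A *conjecture* specifies the other agents' strategies as a measurable function of a random variable $\omega$, independent of the parameters and noises. Each round of deletion keeps the strategies that are best replies to some conjecture over the previous round's survivors. A strategy is *rationalisable* if it survives every round. This covers Nash and correlated equilibria, and hence coordination on irrelevant public signals. Except in theorem 6, costs and maximum precisions are common knowledge among the agents.

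To judge agent $i$, the centre fuses the remaining signals $y_{-i}$, including the seed. Define
$$q_i=\operatorname{Var}\big(\mathbb E[x_i\mid y_{-i}]\big),\qquad w_i=\frac{\mathbb E[x_i\mid y_{-i}]}{\sqrt{q_i}},\qquad r_i=\frac{q_i}{1-q_i}.$$
When $q_i>0$, the *reference* $w_i$ is standard normal and is equivalent to one measurement of $x_i$ with precision $r_i=r_i(\theta)$.

**Lemma 1** *The function $r_i$ is continuous and non-decreasing in each precision, including $\varepsilon$. It satisfies $r_i(t\theta)\ge t\,r_i(\theta)$ for $0\le t\le1$, and*
$$\frac{\sum_{j\ne i}\sigma_{ij}^2\theta_j}{1+\sum_{j\ne i}\theta_j}\le r_i(\theta)\le\sum_{j\ne i}\sigma_{ij}^2\theta_j, \tag{1}$$
*where the sums include $j=0$. In the common-parameter case the upper bound is an equality.*

*Proof.* Let $v=(\sqrt{\theta_j}\sigma_{ij})_{j\ne i}$ and $G=(\sqrt{\theta_j\theta_k}\sigma_{jk})_{j,k\ne i}$. Gaussian conditioning gives $q_i=v^\top(I+G)^{-1}v$. The Sherman–Morrison formula then gives $r_i=v^\top(I+H)^{-1}v$, where $H=G-vv^\top$.

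Since $H$ is a conditional covariance matrix, $0\preceq H\preceq(\operatorname{tr}G)I$. This proves continuity and (1), and $H=0$ in the common-parameter case. Monotonicity holds because a less precise signal can be simulated from a more precise one. Scaling all precisions by $t$ yields $t\,v^\top(I+tH)^{-1}v\ge t\,r_i$, and leaving the seed unscaled can only increase this. □

The centre can *degrade* a reference $w$ of precision $r$ to any $r'\le r$. It uses $\sqrt{q'/q}\,w+\sqrt{1-q'/q}\,\xi$, where $q=r/(1+r)$, $q'=r'/(1+r')$ and $\xi$ is fresh standard normal noise.

## 3 SCORING RULES WITH BOUNDED PAYMENTS

In this section $\theta$ is a single agent's precision. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The correlation $\rho$ between the agent's signal and a reference of precision $r$ satisfies $\rho^2=\theta r/((1+\theta)(1+r))$. Put
$$\kappa=\frac{\rho}{\sqrt{1-\rho^2}}=\sqrt{\frac{\theta r}{1+\theta+r}},\qquad D=\frac{\partial\ln\kappa}{\partial\theta}=\frac{1+r}{2\theta(1+\theta+r)}.$$
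Given $y_i$, the reference is normal with mean $\rho y_i/\sqrt{1+\theta}$ and variance $1/(1+\kappa^2)$. We use three payment rules, each with values in $[0,1]$.

**1. Quadratic rule on the seed.** The agent makes a *declaration* $(\hat\theta,\hat y)\in[0,\infty)\times\mathbb R$. The centre computes the implied conditional density $p$ of the seed, that of
$$\mathcal N\Big(\frac{\sigma_{0i}\sqrt{\varepsilon\hat\theta}}{1+\hat\theta}\,\hat y,\ \ 1+\varepsilon-\frac{\varepsilon\sigma_{0i}^2\hat\theta}{1+\hat\theta}\Big),$$
and pays $S_i=\frac13+2p(y_0)-\int p^2$. The variance is at least one, so $0\le S_i\le1$.

The expected loss from misreporting is $\int(p-p_{\rm true})^2$. If $\varepsilon>0$, the variance identifies $\hat\theta$, and the mean then identifies $\hat y$ whenever $\hat\theta>0$. So only a truthful declaration is optimal, where we disregard $\hat y$ if $\hat\theta=0$. Its expected score is
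$$Q_i(\theta)=\frac13+\frac1{2\sqrt\pi}\sqrt{\frac{1+\theta}{1+\varepsilon+(1+\varepsilon-\varepsilon\sigma_{0i}^2)\theta}}.$$
The fraction under the root is increasing and concave, so $Q_i$ is too, and $0\le Q_i'\le Q_i'(0)\le\varepsilon$.

**2. Sign bet.** The agent wins 1 if it names the sign of the reference. For every $r$ it is optimal to name the sign of $y_i$. By Sheppard's formula, this wins with probability $V(\theta,r)=\frac12+\frac1\pi\arcsin\rho=\frac12+\frac1\pi\arctan\kappa$. The marginal return to precision is
$$F(\theta,r)=\frac{\kappa D}{\pi(1+\kappa^2)}=\frac1{2\pi}\sqrt{\frac r\theta}\;\frac1{(1+\theta)\sqrt{1+\theta+r}}. \tag{2}$$

**3. Interval bet.** The agent submits a pair $(\tilde\theta,\tilde y)$, and wins 1 if the reference lies within $h$ of the conditional mean that this pair implies. The true pair is optimal for every $r$ and $h$. It wins with probability $2\Phi(z)-1$, where $z=h\sqrt{1+\kappa^2}$. The marginal return is
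$$2z\varphi(z)\frac{\kappa^2D}{1+\kappa^2}=\frac{z\varphi(z)\,r}{(1+\theta)(1+\theta+r)}. \tag{3}$$
For $r>0$ this is positive and strictly decreasing in $\theta$, because $\varphi(z)$ and $z/(1+\theta)$ both decrease.

These rules are known. Rules with a kink at the prior are optimal in the model of Li et al. [10], and interval rules in that of Wu [11]. We need a ceiling on *all* rules against which to compare them. Let $K=2\pi\varphi(1)=\sqrt{2\pi/e}$ and
$$F^+(\theta,r)=\frac D\pi\min(\kappa,K). \tag{4}$$

**Lemma 2** *Consider any mechanism with stake $L$, and any conjecture under which each other agent $j$ has precision at most $u_j$. If a best reply of agent $i$ has precision $\theta>0$, then $c_i'(\theta)\le L\,F^+(\theta,r_i(u))$.*

*Proof.* The others' signals can be generated from signals of precisions exactly $u_j$ by rescaling and adding noise, in amounts determined by $\omega$. Let $Y$ comprise these more precise signals and the seed. After averaging over all auxiliary randomness, the payment is a function of $Y$ and of the agent's report, with range at most $L$.

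Let $w$, $q$ and $r$ describe the reference formed from $Y$. Given $Y$, the agent's signal has law $\mathcal N(s\kappa w,s^2)$, where $s^2=1+\theta(1-q)$. If $r=0$, the signal is independent of $Y$, so its cost is wasted and the strategy is not a best reply. Hence $r>0$.

The agent could instead choose $\theta'\in(0,\theta)$, with corresponding values $s'$ and $\kappa'$, rescale its signal, and apply its original reporting map. Its expected payment then falls by at most $L$ times the expected total variation distance between the two conditional laws. We use two rescalings.

Multiplying by $s/s'$ leads to the distance between $\mathcal N(\kappa w,1)$ and $\mathcal N(\kappa'w,1)$. This is at most $(\kappa-\kappa')|w|/\sqrt{2\pi}$, whose expectation is $(\kappa-\kappa')/\pi$.

Multiplying by $s\kappa/(s'\kappa')$ leads to the distance between $\mathcal N(w,\kappa^{-2})$ and $\mathcal N(w,\kappa'^{-2})$. These densities cross at two points $w\pm a$. Since $t\varphi(t)\le\varphi(1)$, the distance is
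$$2\int_{\kappa'a}^{\kappa a}\varphi(t)\,dt\le2\varphi(1)\ln(\kappa/\kappa').$$

Neither deviation is profitable, so
$$c_i(\theta)-c_i(\theta')\le\frac L\pi\min\{\kappa-\kappa',\ K\ln(\kappa/\kappa')\}.$$
Divide by $\theta-\theta'$ and let $\theta'\uparrow\theta$. □

**Lemma 3** *Let $\theta,r>0$.*

*(a) Both $F$ and $F^+$ are strictly decreasing in $\theta$ and increasing in $r$, and tend to infinity as $\theta\to0$. Both strictly increase when $(\theta,r)$ is replaced by $(t\theta,tr)$ with $0<t<1$.*

*(b) $F^+\le(1+\theta)F$, and $F^+(\theta,r/g)\ge g^{-3/2}F^+(\theta,r)$ for $g\ge1$.*

*(c) Either the sign bet or an interval bet has marginal return at least $F^+(\theta,r)/(1+\frac e{2\pi})$ at $\theta$.*

*Proof.* (a) The two expressions
$$\sqrt{\frac{r}{\theta(1+\theta+r)}}\qquad\text{and}\qquad\frac{1+r}{1+\theta+r}$$
have all three monotonicity properties. Up to constants, $F$ is the first divided by $1+\theta$, $\kappa D$ is their product, and $D$ is the second divided by $\theta$. The limits follow from the same expressions.

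(b) The first claim follows from $\kappa^2\le\theta$. For the second, dividing $r$ by $g$ reduces $D$ by a factor of at most $g$, and $\kappa$ by a factor of at most $\sqrt g$.

(c) Choose $h$ so that $z=1$ at $\theta$. By (2)–(4), the ratio of $F^+$ to the better of the two returns is
$$\frac{(1+\kappa^2)\min(\kappa,K)}{\max(\kappa,K\kappa^2)}.$$
This equals $1+\kappa^2$ for $\kappa\le1/K$, equals $(\kappa+1/\kappa)/K$ for $1/K\le\kappa\le K$, and equals $1+\kappa^{-2}$ for $\kappa\ge K$. Each is at most $1+K^{-2}=1+\frac e{2\pi}$. □

## 4 THE MECHANISM

The *sign mechanism* uses a seed with $\varepsilon>0$, a prize $L>0$, and an arbitrarily small weight $\eta>0$.

- **First Stage**
  1. The centre announces the payment rule (5).
  2. Each agent chooses a precision and observes its signal.
  3. Each agent submits a declaration $(\hat\theta_i,\hat y_i)$ and a sign $s_i\in\{-1,1\}$.
- **Second Stage**
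  1. For each $i$, the centre computes the reference $\hat w_i$ from the seed and the other agents' declarations, taking them at face value. A declaration of zero precision receives zero weight.
  2. It pays
  $$P_i=L\cdot\mathbf 1\{s_i\hat w_i>0\}+\eta S_i. \tag{5}$$
  3. It estimates $x_0$ by fusing all the declarations with the seed.

Payments lie in $[0,L+\eta]$ and idleness is free, so participation is individually rational under every conjecture. Neither costs nor maximum precisions appear in the rules.

Two features matter. First, an agent's declaration affects its own payment only through the seed. The report used to judge others is therefore honest, however large $L$ is. Incentivising one part of a message separately in this way is an idea from implementation theory [12].

Second, the prize rides on a bet with a kink. A quadratic, spherical or logarithmic score on the reference has an expected value that is smooth in $\kappa^2$. At a fixed scale, its marginal return against idle peers is $O(\varepsilon)$, so idleness persists. This resembles the small marginal value of information found by Radner and Stiglitz [13], which is known to fail for an initially indifferent decision maker [14]. For small precisions, the sign bet returns about $\sqrt{r/\theta}/(2\pi)$. An agent then buys precision *in proportion* to that of its reference, and the question becomes whether the resulting feedback has gain above one.

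## 5 PROOF OF THE MECHANISM'S PROPERTIES

We establish four facts in turn:

1. The sign mechanism has a unique rationalisable outcome.
2. One profile of precisions bounds the outcomes of all mechanisms with a given stake.
3. These two results yield the same critical stake.
4. With known costs, the bounding profile can itself be uniquely implemented at $3/2$ times the stake.

The first proof combines monotone iteration [15] with the standard scaling argument for uniqueness of a positive fixed point (see [16]).

**Theorem 1** *For all $\varepsilon,\eta,L>0$, each agent has a unique rationalisable strategy in the sign mechanism, up to null sets. It chooses a precision $\theta_i^*>0$, declares truthfully and names the sign of its signal. Moreover, $\theta^*\ge\theta$ for every profile $\theta\le\theta^c$ satisfying*
$$c_i'(\theta_i)\le L\,F(\theta_i,r_i(\theta))+\eta Q_i'(\theta_i)\quad\text{whenever }\theta_i>0. \tag{6}$$

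*Proof.* Every best reply declares truthfully, so only truthful declarations survive the first round. Against these, naming the sign of $y_i$ is optimal for every $\omega$, and strictly so when $\theta_i>0$ and $y_i\ne0$. The utility of precision $t$ is therefore the average over $\omega$ of
$$U_i(t;\theta)=L\,V(t,r_i(\theta))+\eta Q_i(t)-c_i(t).$$
By lemmas 1 and 3(a), $U_i$ is strictly concave in $t$. Its maximiser $\beta_i(\theta)$ is positive, continuous and non-decreasing in $\theta$. Positivity uses $r_i>0$, which follows from (1) and $\varepsilon>0$.

Suppose that the surviving precisions lie between the profiles $\ell$ and $u$. For every $\omega$, utility then strictly increases below $\beta_i(\ell)$ and strictly decreases above $\beta_i(u)$. The same holds for the average. Hence, after $k+1$ rounds, precisions lie between the iterates $\beta^k(0)$ and $\beta^k(\theta^c)$. These sequences are monotone, and so converge to fixed points of $\beta$.

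Let $\theta^*$ be any fixed point, which is necessarily positive, and let $\theta$ satisfy (6). Suppose that $\theta\not\le\theta^*$. Let $t<1$ be the least ratio $\theta_j^*/\theta_j$ over $\theta_j>0$, attained at $i$. Then $\theta^*\ge t\theta$, so $r_i(\theta^*)\ge t\,r_i(\theta)$. Also $\theta_i^*=t\theta_i$ is interior, so the first-order condition gives
$$
\begin{aligned}
c_i'(\theta_i^*)&=L\,F(\theta_i^*,r_i(\theta^*))+\eta Q_i'(\theta_i^*)\\
&\ge L\,F(t\theta_i,t\,r_i(\theta))+\eta Q_i'(\theta_i)\\
&>L\,F(\theta_i,r_i(\theta))+\eta Q_i'(\theta_i)\ \ge\ c_i'(\theta_i).
\end{aligned}
$$
This contradicts convexity, so $\theta\le\theta^*$.

Every fixed point satisfies (6). The fixed point is therefore unique, and the two limits coincide. Truthful play at $\theta^*$ is a Nash equilibrium, so it survives every round. □

Call a profile $\theta\le\theta^c$ *$L$-feasible* if
$$c_i'(\theta_i)\le L\,F^+(\theta_i,r_i(\theta))\quad\text{whenever }\theta_i>0. \tag{7}$$
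By lemma 2, the precisions in any pure Nash equilibrium of a mechanism with stake $L$ are $L$-feasible. A profile that is $L$-feasible without a seed remains so with one.

**Theorem 2** *For every $L$ and every $\varepsilon\ge0$ there is an $L$-feasible profile $\bar\theta$ such that, in every mechanism with stake $L$, every rationalisable strategy of agent $i$ has precision at most $\bar\theta_i$.*

*Proof.* Let $b_i(u)$ be the largest $t\in(0,\theta_i^c]$ with $c_i'(t)\le L\,F^+(t,r_i(u))$, or zero if there is none. The map $b$ is non-decreasing, so $u^k=b^k(\theta^c)$ decreases to a limit $\bar\theta$. By lemma 2 and induction, $u^k$ bounds the precisions that survive $k$ rounds. If $\bar\theta_i>0$, then $c_i'(u_i^{k+1})\le L\,F^+(u_i^{k+1},r_i(u^k))$ for all $k$. Taking limits gives (7). □

We can now state the main result. Let $B$ be the symmetric $N\times N$ matrix with zero diagonal and off-diagonal entries $B_{ij}=\sigma_{ij}^2/(\gamma_i\gamma_j)$. Let $\lambda$ be its largest eigenvalue, and define
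$$L^*=\frac{2\pi}{\sqrt\lambda}, \tag{8}$$
with $L^*=\infty$ if $\lambda=0$.

**Theorem 3** *Fix the correlations, costs and maximum precisions.*

*(a) If $L<L^*$, every rationalisable outcome of every mechanism with stake $L$ has $\Theta=O(\varepsilon)$. If $L=L^*$, it has $\Theta=O(\sqrt\varepsilon)$. The constants do not depend on the mechanism, and $\Theta=0$ when $\varepsilon=0$.*

*(b) If $L>L^*$, there is a non-zero profile $\underline\theta\ge0$ such that the unique outcome of the sign mechanism with prize $L$ satisfies $\theta^*\ge\underline\theta$ for all $\varepsilon,\eta>0$.*

*(c) Let $\varepsilon>0$, and suppose that every $\theta_i^c\le\delta$. The sign mechanism with prize $(1+\delta)L$ obtains from each agent at least the precision of any rationalisable outcome of any mechanism with stake $L$.*

*Proof.* (a) By theorem 2 it suffices to bound an $L$-feasible profile $\theta$. Put $\alpha=(L/2\pi)^2$. From (4),
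$$F^+(\theta_i,r_i)\le\frac1{2\pi}\sqrt{\frac{r_i}{\theta_i(1+\theta_i+r_i)}}.$$
Since $c_i'\ge\gamma_i$, condition (7) implies
$$\gamma_i^2\,\theta_i(1+\theta_i+r_i)\le\alpha\,r_i, \tag{9}$$
which also holds when $\theta_i=0$.

Drop $r_i$ on the left and apply (1) on the right. Then multiply by $\theta_i$ and sum over the agents. With $u_i=\gamma_i\theta_i$, this gives
$$\|u\|^2+\sum_i\gamma_i^2\theta_i^3\le\alpha\varepsilon\Theta+\alpha\,u^\top Bu\le\alpha\varepsilon\Theta+\alpha\lambda\|u\|^2 .$$
Here $\alpha\lambda=(L/L^*)^2\le1$. Writing $\gamma=\min_i\gamma_i$, the power mean inequality yields
$$(1-\alpha\lambda)\frac{\gamma^2\Theta^2}{N}+\frac{\gamma^2\Theta^3}{N^2}\le\alpha\varepsilon\Theta .$$
The first term gives the claim for $L<L^*$, and the second gives it for $L=L^*$.

(b) As $B$ is non-negative, $\lambda$ has a non-zero eigenvector $u\ge0$. For small $t>0$ set $\theta_i=tu_i/\gamma_i$. Then
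$$\sum_{j\ge1,\,j\ne i}\sigma_{ij}^2\theta_j=t\gamma_i(Bu)_i=\lambda\gamma_i^2\theta_i .$$
First take $\varepsilon=0$. For each $i$ with $u_i>0$, (1) shows that $r_i/\theta_i\to\lambda\gamma_i^2$ as $t\to0$. By (2),
$$L\,F(\theta_i,r_i)\to\gamma_iL/L^*>\gamma_i,\qquad\text{while}\qquad c_i'(\theta_i)\to\gamma_i .$$
Fix $t$ so small that $\theta\le\theta^c$ and $c_i'(\theta_i)\le L\,F(\theta_i,r_i)$ for all these $i$. Adding a seed only increases $F$, so this profile satisfies (6) for all $\varepsilon,\eta>0$. Theorem 1 completes the proof.

(c) By lemma 3(b), the profile $\bar\theta$ of theorem 2 satisfies (6) with prize $(1+\delta)L$. Apply theorem 1. □

Since every $\sigma_{0i}\neq0$, part (b) also keeps the centre's information about $x_0$ bounded away from zero. The stake there is $L+\eta$ with $\eta$ arbitrary, so the threshold is exact.

Mutual monitoring is essential. Suppose that each payment depends only on the seed, the agent's own report, and the reports of earlier agents in a fixed order. Lemma 2 then applies with the later signals omitted. If $u_j$ bounds the precision of each earlier agent, then $\theta_i\le\alpha\gamma_i^{-2}(\varepsilon+\sum_{1\le j<i}u_j)$. By induction, a fixed hierarchy has $\Theta=O(\varepsilon)$ at *every* fixed stake.

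The seed may also be rare. Suppose that it arrives independently, after the reports, with probability $p>0$. If it does not arrive, omit $S_i$ and form the reference from the peers alone, using pure noise if they supply no information. The bet's marginal return becomes a convex combination of $F$ with and without the seed. This retains the monotonicity and scaling properties used above, so uniqueness and theorem 3(b) hold for every $p>0$.

Next we show that uniqueness is inexpensive far above the threshold too.

**Theorem 4** *Let $\varepsilon>0$ and let $\theta^\circ$ be $L$-feasible. There is a mechanism, depending on the costs, with payments in $[0,3L/2]$, whose unique rationalisable outcome has precisions $\theta^\circ$ and truthful declarations. For fixed $\theta^\circ$ and correlations, $O(1+\log(1/\varepsilon))$ rounds of deletion suffice.*

*Proof.* Let $g=1.02$ and $\eta=\min(L/50,\ \min_i\gamma_i/2)$. Each agent submits a declaration, paid by $\eta S_i$, and a second pair $(\tilde\theta_i,\tilde y_i)$ used only to settle its own bet. Sign bets use the sign of $\tilde y_i$. An agent with $\theta_i^\circ=0$ receives no bet, and chooses zero precision because $\eta Q_i'<\gamma_i$.

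For every other agent, put $r_i^\circ=r_i(\theta^\circ)$ and define levels $k=0,1,\dots$ by
$$t_{ik}=g^{-k}\theta_i^\circ,\qquad R_{ik}=g^{-k-1}r_i^\circ .$$
The centre selects the least $k$ for which $R_{ik}$ is at most the precision of $i$'s reference, as computed from the others' declarations. It degrades the reference to $R_{ik}$ and applies the bet that lemma 3(c) provides for $(t_{ik},R_{ik})$. The prize is set so that the bet's marginal payment at $t_{ik}$ equals $c_i'(t_{ik})-\eta Q_i'(t_{ik})$, which is positive. Utility at level $k$ is then strictly concave, with its maximum at $t_{ik}$.

By lemma 3(a,b), feasibility and convexity,
$$L\,F^+(t_{ik},R_{ik})\ge g^{-3/2}L\,F^+(\theta_i^\circ,r_i^\circ)\ge g^{-3/2}c_i'(t_{ik}).$$
Each prize is therefore at most $g^{3/2}(1+\frac e{2\pi})L<1.48L$, and all payments lie in $[0,3L/2]$.

After one round, declarations are truthful. A truthful second pair is then optimal at all levels at once. As in theorem 1, a best reply lies between the smallest and largest targets of the levels that the agent considers possible. In particular, it never exceeds $\theta_i^\circ$.

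By (1), $r_i(0)\ge\varepsilon\sigma_{0i}^2/2$, so no level exceeds some $k_0=O(1+\log(1/\varepsilon))$. After two rounds, all precisions are thus at least $g^{-k_0}\theta^\circ$. Suppose that they are at least $g^{-k}\theta^\circ$, with $k\ge1$. Lemma 1 gives $r_i\ge g^{-k}r_i^\circ=R_{i,k-1}$, so only levels up to $k-1$ are possible. The next round raises the lower bound to $g^{-(k-1)}\theta^\circ$. After $k_0+2$ rounds only $\theta^\circ$ remains, and truthful play at $\theta^\circ$ is an equilibrium. □

Theorem 4 applies to the precisions of any pure equilibrium of any mechanism with stake $L$, with or without a seed. Adding constants reproduces that equilibrium's expected payments. Taking $\theta^\circ=\bar\theta$ matches or exceeds every mixed equilibrium as well.

## 6 COMPARISON WITH AN OBSERVED OUTCOME

We now specialise to the common-parameter case and put $a_i=(L/2\pi\gamma_i)^2$. The off-diagonal entries of $\alpha B$ are $\sqrt{a_ia_j}$, so a positive solution of $\alpha Bu=u$ has $u_i$ proportional to $\sqrt{a_i}/(1+a_i)$. Hence $L^*$ is the value of $L$ at which
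$$\sum_i\frac{a_i}{1+a_i}=1 .$$
For equal initial marginal costs $\gamma$, this gives $L^*=2\pi\gamma/\sqrt{N-1}$.

Our first comparison holds the stake fixed and asks how much precision is lost without the outcome.

**Theorem 5** *In the common-parameter case, let $c_i(\theta)=\gamma_i\theta$ and $a_i\le\min(a,\theta_i^c)$ for all $i$. Put $A=\sum_ia_i$.*

*(a) If the outcome is observed, no mechanism with stake $L$ obtains $\Theta>A$, and sign bets on the outcome obtain $\Theta\ge A/(1+a)^2$.*

*(b) If it is not observed, the greatest $\Theta$ obtainable with stake $L$ has limit superior at most $\max(A-1,0)$ as $\varepsilon\to0$. For all $\varepsilon,\eta>0$, the sign mechanism with prize $L$ obtains $\Theta\ge A/(1+3a+a^2)-1$.*

*Proof.* (a) In the proof of lemma 2, include $x_0$ in $Y$. Then $w=x_0$, $s=1$ and $\kappa=\sqrt\theta$. The first rescaling gives $\gamma_i\le L/(2\pi\sqrt{\theta_i})$, that is, $\theta_i\le a_i$. A sign bet on $x_0$ has marginal payment $L/(2\pi\sqrt\theta(1+\theta))$, so the agent's choice solves $\theta_i(1+\theta_i)^2=a_i$.

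(b) Here $r_i=\varepsilon+\Theta-\theta_i$. Dividing (9) by $\gamma_i^2$ and summing gives $\Theta(1+\varepsilon+\Theta)\le A(\varepsilon+\Theta)$, which proves the first claim.

For the second, let $C=(1+a)^2+a$. We may assume that $A>C$. Put $\Theta=A/C-1$ and $\theta_i=a_i\Theta/A\le a_i$. By (2), condition (6) holds for every seed if
$$\theta_i(1+\theta_i)^2(1+\Theta)\le a_i(\Theta-\theta_i).$$
This is equivalent to $(1+\theta_i)^2/C+a_i/A\le1$, which holds because $\theta_i\le a$ and $a_i/A\le a/C$. Apply theorem 1. □

Thus, as $a\to0$ with $A$ fixed, the optimal total precision is $A$ with the outcome and $\max(A-1,0)$ with a vanishing seed.

Our second comparison returns to private costs. We use the version of [1] in which all agents form one group, and collect costs and maximum precisions as sealed bids. The $M$ cheapest agents are pre-selected, and $c_s$ denotes the next cheapest cost bid. They are hired in random order, each at its reported maximum precision $t_j$, until the required precision is reached or none remain. A hired agent who delivers $t_j$ is paid $c_s(t_j)$ in expectation.

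As in [1], true and reported cost functions come from a family whose derivatives are pointwise ordered. We also assume commonly known positive bounds. Maximum precisions lie in $[\theta^-,\theta^+]$, and marginal costs on $[0,\theta^+]$ lie in $[\gamma^-,\gamma^+]$. Finally, $2\le M<N$ and the required precision exceeds $\theta^+$, so at least two agents are always hired. Deletion is now carried out for each possible type, allowing arbitrary beliefs about the others' types.

**Theorem 6** *Under these assumptions there is a stake, depending only on the four bounds, such that for every $\varepsilon>0$ the hired agents can be paid from their reports and the seed with the following properties.*

*(a) After any bids, $O(1+\log(1/\varepsilon))$ rounds of deletion determine each hired agent's precision and expected payment, and its declaration is truthful.*

*(b) Given this continuation, truthful bidding is weakly dominant and individually rational. It yields the same hires, precisions and expected payments as when the outcome is observed.*

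*Proof.* Let $L_1=25\gamma^+$ and $\eta=\gamma^-/3$. Choose $0<R\le\min(1/3,\theta^-)$ so small that $L_1F(\theta^-,R)\le\gamma^-/3$. Each hired agent $j$ submits two pairs, as in theorem 4. Its reference is formed from the seed and the other hired agents' declarations, and is degraded to precision $R$ if it exceeds $R$. The agent receives:

- the score $\eta S_j$;
- a sign bet with prize $L_1$;
- an interval bet with $h=1$ and prize $L_2$, but only if the reference has precision $R$;
- a constant fixed by the bids.

Let $W_j(\theta)$ be the expected payment with truthful reports when the reference has precision $R$. Choose $L_2$ and the constant so that
$$W_j'(t_j)=c_s'(t_j),\qquad W_j(t_j)=c_s(t_j).$$
This is the tangency condition used in [1]. The first two payments contribute at most $2\gamma^-/3$ to the slope at $t_j$. So $L_2>0$, and $W_j$ is strictly concave. Moreover, $L_2$ is at most $\gamma^+$ divided by the value of (3) at $(\theta^+,R)$. The stake is therefore bounded as claimed.

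(a) Declarations are truthful after one round. For $0<r\le R$ and $\theta\le2r$, equation (2) gives
$$L_1F(\theta,r)\ge L_1F(2r,r)\ge\frac{3L_1}{20\pi}>\gamma^+ .$$
The other payments have non-negative slopes. Hence, against a reference of precision $r$, every type's utility strictly increases up to $\min(2r,\theta_j^c)$.

Suppose that all surviving precisions are at least $s\ge0$. Another agent has been hired, so the reference has precision at least $\min(s+\varepsilon,R)$. The next round then leaves only precisions of at least $\min(2(s+\varepsilon),R)$. After $O(1+\log(1/\varepsilon))$ rounds, all precisions are at least $R$. From then on, each agent chooses the unique maximiser of $W_j-c_j$, whatever its beliefs. These choices are themselves at least $R$, so they are mutual best replies.

(b) Since $W_j$ is concave and tangent to the convex function $c_s$, we have $W_j\le c_s$. Fix the others' bids. Whenever $j$ is pre-selected, $c_s$ is the $M$th cheapest of those bids, and $j$'s chance of being hired does not otherwise depend on its reports.

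If $c_j'\le c_s'$, its utility when hired is at most $c_s(\theta_j^c)-c_j(\theta_j^c)$, which is non-negative. Reporting $t_j=\theta_j^c$ attains this bound, and the agent then produces $\theta_j^c$ because $W_j'(\theta_j^c)\ge c_j'(\theta_j^c)$. If $c_j'\ge c_s'$, being hired yields at most zero. A truthful cost bid secures pre-selection in the first case and avoids it in the second, except at a tie, where the utility is zero either way. □

## 7 CONCLUSIONS

For Gaussian estimates with divisible precision, one eigenvalue determines whether bounded peer payments can sustain information. Whenever they can, an arbitrarily weak trusted measurement makes honest work the only rationalisable behaviour. This also qualifies the conjecture in [1]. Under the assumptions of theorem 6, losing the outcome requires neither coordination on an equilibrium nor higher expected payments.

Several questions remain. We do not know whether the factor $3/2$ in theorem 4 can be reduced to one. Our bounds concern simultaneous measurement, and a centre that discloses early reports to later agents may face a different threshold. Finally, the mechanisms need a known Gaussian prior, and they do not address coalitions that can make binding agreements.

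## References

1. Papakonstantinou, A., Rogers, A., Gerding, E.H., Jennings, N.R.: Mechanism design for eliciting probabilistic estimates from multiple suppliers with unknown costs and limited precision. In: Workshop on Agent-Mediated Electronic Commerce (2009).
2. Miller, N., Resnick, P., Zeckhauser, R.: Eliciting informative feedback: The peer-prediction method. Management Science **51**(9) (2005).
3. Papakonstantinou, A., Rogers, A., Gerding, E.H., Jennings, N.R.: Mechanism design for the truthful elicitation of costly probabilistic estimates in distributed information systems. Artificial Intelligence **175**(2) (2011).
4. Chen, K., Clinton, A., Kandasamy, K.: Incentivizing truthful submissions in a data marketplace for mean estimation. arXiv:2502.16052 (2025).
5. Jurca, R., Faltings, B.: Mechanisms for making crowds truthful. Journal of Artificial Intelligence Research **34** (2009).
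6. Pei, H., Strulovici, B.: Robust implementation with costly information. arXiv:2112.06032 (2021).
7. Gao, X.A., Wright, J.R., Leyton-Brown, K.: Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042 (2016).
8. de Alfaro, L., Faella, M., Polychronopoulos, V., Shavlovsky, M.: Incentives for truthful evaluations. Preprint (2016).
9. Ichihashi, S., Li, F., Zou, D.: Monitoring hierarchies in knowledge production. arXiv:2609.10499 (2026).
10. Li, Y., Hartline, J.D., Shan, L., Wu, Y.: Optimization of scoring rules. In: ACM Conference on Economics and Computation (2022).
11. Wu, F.: Incentivizing information acquisition. arXiv:2410.13978 (2024).
12. Abreu, D., Matsushima, H.: Virtual implementation in iteratively undominated strategies: Complete information. Econometrica **60**(5) (1992).
13. Radner, R., Stiglitz, J.E.: A nonconcavity in the value of information. In: Bayesian Models in Economic Theory (1984).
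14. Keppo, J., Moscarini, G., Smith, L.: The demand for information: More heat than light. Journal of Economic Theory **138**(1) (2008).
15. Milgrom, P., Roberts, J.: Rationalizability, learning, and equilibrium in games with strategic complementarities. Econometrica **58**(6) (1990).
16. Kennan, J.: Uniqueness of positive fixed points for increasing concave functions on $\mathbb R^n$: An elementary result. Review of Economic Dynamics **4**(4) (2001).
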